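# Robust dynamic programming with bounded memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Iyengar proved that a rectangular robust dynamic program (DP) with horizon $N$ is solved by a recursion of length $N$, and that deterministic Markov policies suffice. Such a policy needs an exact clock and up to $N$ decision rules. In this paper we extend this theorem to every memory budget $k\le N$. For time-invariant data and rewards in $[0,1]$, a recursion of length $k$ yields a policy with $k$ memory states that loses at most $\sqrt{N(N-k)/k}$, up to an arbitrarily small tolerance. The state and action sets may be countable and the sets of conditional measures are arbitrary. We prove that this bound is optimal, up to an absolute constant, for all $N$ and $k$. Thus $\Theta(\min\{N,\epsilon^{-2}\})$ memory states are necessary and sufficient for a small loss $\epsilon$ per period. The policy changes its decision rule at random times. Without ambiguity these times can be fixed in advance. With ambiguity we show that they cannot: a Markov policy, even a randomized one, may need $\Omega(N)$ changes. We also treat time-varying rewards and general discount sequences, and obtain approximation schemes whose cost is polynomial in $\log N$.

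## 1 Introduction

This paper is about the amount of memory needed to control a system whose transition law is ambiguous. In robust DP each state-action pair carries a set of conditional measures, and a policy is judged by its worst expected reward. The basic theory is due to Iyengar (2005) and Nilim and El Ghaoui (2005). Iyengar allows countable state and action sets and arbitrary sets of measures. Under an assumption called Rectangularity, he shows that the robust value satisfies a Bellman equation and that deterministic Markov policies suffice.

The size of this solution depends on the criterion. With geometric discounting there is one equation and one decision rule. With a finite horizon $N$ there are $N$ equations and $N$ rules, even if the data do not change over time, and the decision maker has to count the epochs exactly. We ask what remains of the theorem when only $k$ equations, $k$ rules and $k$ memory states are allowed.

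Later work has clarified which forms of ambiguity admit a Bellman equation (Wiesemann et al., 2013; Wang et al., 2023; Grand-Clément et al., 2024; see Grand-Clément, 2026, for a survey). It does not address the length of the recursion. Grand-Clément et al. (2023) prove that stationary policies are optimal for the long-run average in finite models with compact state-action rectangular sets. That result concerns the limit $N\to\infty$ in a fixed model. The closest work on memory at a given horizon is Chatterjee and Ibsen-Jensen (2012). They study deterministic counters for reachability in simple stochastic games, and their counters have a size exponential in the number of states. Their error is measured in probability, whereas ours is measured in reward per period. We know of no earlier bound on memory that is uniform in both the horizon and the model.

Put
$$\sigma(N,k)=\sqrt{N(N-k)/k},\qquad 1\le k\le N .$$
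Let $\operatorname{loss}(N,k)$ be the gap between the robust value and the supremum of the values of policies with $k$ memory states, in the worst case over initial states and time-invariant models with rewards in $[0,1]$. Our main result is
$$\frac{\sigma(N,k)}{2400}\ \le\ \operatorname{loss}(N,k)\ \le\ \sigma(N,k)\qquad\text{for all }1\le k\le N. \tag{1}$$
The upper bound comes from a Bellman equation in which the clock is replaced by a Markov chain with $k$ states. Iyengar's finite horizon and discounted theorems are two cases in which this equation has no error.

The resulting policy changes its rule at most $k-1$ times, at random epochs. In a non-robust DP one can fix these epochs and obtain a Markov policy with the same guarantee. Our second result is that this statement has no robust counterpart. We give a rectangular model in which every Markov policy with $o(N)$ changes loses at least $(1/12-o(1))N$.

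Replacing a deadline by a sum of memoryless stages is the maturity randomization of Carr (1998), which Bouchard et al. (2005) extended to stochastic control. Analytically it is the implicit scheme of Crandall and Liggett (1971); Vigeral (2010) applies related estimates to stochastic games. Neither this device nor the order $N/\sqrt k$ for approximating the *value* is claimed as new. Our contributions are the guarantee for a $k$-state *policy* in the original robust problem, the matching lower bound over all such policies, and the separation from Markov policies.

The paper is organized as follows. Section 2 formulates the model and proves the Bellman equation. Section 3 treats the finite horizon and contains (1) and the separation. Section 4 treats the infinite horizon, Section 5 gives computational consequences, and Section 6 concludes.

## 2 Robust dynamic programming with a random clock

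An *ambiguous Markov decision process* (AMDP) has a finite or countable state set $\mathcal S$, nonempty finite or countable action sets $\mathcal A(s)$, and nonempty sets $\mathcal P(s,a)\subseteq\mathcal M(\mathcal S)$. Here $\mathcal M(\cdot)$ denotes the set of probability measures. No convexity or closedness is assumed. The reward at epoch $t$ is $r_t(s_t,a_t,s_{t+1})$, and $\sum_{t\ge0}\|r_t\|<\infty$ in the supremum norm. We write $\operatorname{sp}(g)=\sup g-\inf g$.

The sets $\mathcal A(s)$ and $\mathcal P(s,a)$ do not depend on $t$. Time-dependent sets are covered by including $t$ in the state, although the state then supplies the clock.

A policy $\pi$ draws $a_t$ from a distribution that depends on the history $h_t=(s_0,a_0,\dots,s_t)$.

**Assumption 1 (Rectangularity)** *The set $\mathcal T^\pi$ consists of all laws of the trajectory obtained by letting an adversary choose the conditional law of $s_{t+1}$ from $\mathcal P(s_t,a_t)$, as an arbitrary function of $(h_t,a_t)$.*

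The value of $\pi$ and the robust value are
$$V^\pi(s)=\inf_{\mathbf P\in\mathcal T^\pi}\mathbf E^{\mathbf P}\Big[\sum_{t\ge0}r_t(s_t,a_t,s_{t+1})\,\Big|\,s_0=s\Big],\qquad V^*(s)=\sup_\pi V^\pi(s).$$

A *$k$-state controller* has a memory with values in $\{1,\dots,k\}$, whose initial distribution may depend on $s_0$. With memory $m$ in state $s$, it draws $a$ from a distribution depending on $(m,s)$. After seeing the next state $s'$, it draws its next memory from a distribution depending on $(m,s,a,s')$. These distributions do not depend on the epoch. The conditional law of $a_t$ given $h_t$ is the same for every adversary, so a controller defines a policy. Every Markov policy for horizon $N$ is an $N$-state controller.

A *clock* consists of a substochastic $k\times k$ matrix $B$, a factor $\lambda\in(0,1]$ such that $\lambda B$ has spectral radius less than one, and bounded rewards $\rho_1,\dots,\rho_k$. Its phase starts at $m_0=1$. From $m$ it moves to $m'$ with probability $B(m,m')$, and it stops with the remaining probability. Let $T\le\infty$ be its lifetime, so that $m_t$ is defined for $t<T$. Set $R_t=\lambda^t\rho_{m_t}$ for $t<T$ and $R_t=0$ otherwise. Define the finite quantities
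$$H=\mathbf E\sum_{t<T}\lambda^t,\qquad \Delta^+=\mathbf E\sum_{t\ge0}\sup(R_t-r_t),\qquad \Delta^-=\mathbf E\sum_{t\ge0}\sup(r_t-R_t),$$
where the suprema are over $(s,a,s')$. These expectations involve only the clock.

For bounded functions $U=(U_1,\dots,U_k)$ on $\mathcal S$, put
$$Q_m(s,a)=\inf_{p\in\mathcal P(s,a)}\mathbf E^p\Big[\rho_m(s,a,s')+\lambda\sum_{m'}B(m,m')U_{m'}(s')\Big],\qquad (\mathcal LU)_m(s)=\sup_{a\in\mathcal A(s)}Q_m(s,a). \tag{2}$$
Deterministic decision rules $d_1,\dots,d_k$ define a *clock controller*. It starts with memory $1$ and plays $d_m(s)$ when its memory is $m$. It updates the memory by $B$, and leaves it unchanged with the remaining probability. Its memory can therefore be coupled to equal $m_t$ for all $t<T$.

**Theorem 1 (Bellman equation)** *The equation $U=\mathcal LU$ has a unique bounded solution. Moreover, let $\eta\ge0$, and let a bounded $U$ and rules $d_m$ satisfy, for all $m$ and $s$,*
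$$|U_m(s)-(\mathcal LU)_m(s)|\le\eta,\qquad Q_m(s,d_m(s))\ge(\mathcal LU)_m(s)-\eta .$$
*Then the clock controller $\pi$ satisfies, at every initial state,*
$$U_1-\Delta^+-2\eta H\ \le\ V^\pi\ \le\ V^*\ \le\ U_1+\Delta^-+\eta H. \tag{3}$$
*In particular,*
$$V^*-V^\pi\le\mathbf E\sum_{t\ge0}\operatorname{sp}(R_t-r_t)+3\eta H. \tag{4}$$

**Proof:** From (2),
$$\|(\mathcal LU)_m-(\mathcal LU')_m\|\le\lambda\sum_{m'}B(m,m')\|U_{m'}-U'_{m'}\|.$$
Since $(\lambda B)^n\to0$, some power of $\mathcal L$ is a contraction. This proves the first assertion.

Let $Z_t=\lambda^tU_{m_t}(s_t)$ for $t<T$, and $Z_t=0$ otherwise. Then $\mathbf E|Z_t|\to0$. Let $\mathcal F_t$ be generated by $(h_t,a_t)$ and the clock up to epoch $t$. In both constructions below, given $\mathcal F_t$, the state $s_{t+1}$ has a law $p_t\in\mathcal P(s_t,a_t)$ and is independent of the next move of the clock. Hence, on $\{t<T\}$,
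$$\mathbf E\big[R_t(s_t,a_t,s_{t+1})+Z_{t+1}\mid\mathcal F_t\big]=\lambda^t\,\mathbf E^{p_t}\Big[\rho_{m_t}(s_t,a_t,s')+\lambda\sum_{m'}B(m_t,m')U_{m'}(s')\Big]. \tag{5}$$
On $\{t\ge T\}$ we have $R_t=0$ and $Z_t=Z_{t+1}=0$.

First let the clock controller face any adversary. The right side of (5) is at least $Z_t-2\eta\lambda^t$. Summing over $t$ gives
$$\mathbf E\sum_tR_t(s_t,a_t,s_{t+1})\ge U_1(s_0)-2\eta H.$$
Since $r_t\ge R_t-\sup(R_t-r_t)$, the first inequality in (3) follows.

Next fix any policy $\pi'$ and any $\eta'>0$. Let the adversary run its own copy of the clock. For $t<T$ it chooses a measure, depending only on $(m_t,s_t,a_t)$, that attains the infimum in (2) within $\eta'$. Afterwards it uses a fixed member of $\mathcal P(s_t,a_t)$. The right side of (5) is now at most $Z_t+(\eta+\eta')\lambda^t$. Therefore
$$\mathbf E\sum_tr_t(s_t,a_t,s_{t+1})\le U_1(s_0)+(\eta+\eta')H+\Delta^- .$$
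Conditionally on the whole path of the clock, the law of the trajectory belongs to $\mathcal T^{\pi'}$. So the left side is at least $V^{\pi'}(s_0)$; this step needs no convexity. Letting $\eta'\downarrow0$ and taking the supremum over $\pi'$ completes (3). Subtraction gives (4). ■

**Remark 1** The proof of the guarantee is unchanged if the adversary observes the present and past memory of the controller. Only the future moves of the clock must be unknown to it.

## 3 Finite horizon robust dynamic programming

In this section $r_t=0$ for $t\ge N$. A terminal reward can be absorbed into $r_{N-1}$. We abbreviate $\sigma=\sigma(N,k)$.

### 3.1 A recursion of length $k$

Let
$$q=k/N,\qquad t_m=\lceil(m-\tfrac12)/q\rceil-1,\qquad \mathcal V=\sum_{u=1}^N\operatorname{sp}(r_{u-1}-r_u).$$
Set $U_{k+1}=0$ and, for $m=k,\dots,1$, define $U_m$ as the bounded solution of
$$U_m(s)=\sup_{a\in\mathcal A(s)}\ \inf_{p\in\mathcal P(s,a)}\mathbf E^p\big[r_{t_m}(s,a,s')+(1-q)U_m(s')+qU_{m+1}(s')\big]. \tag{6}$$
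Each step is a discounted robust Bellman equation with the original sets $\mathcal P(s,a)$ and discount factor $1-q$.

**Theorem 2 (Bounded memory)** *Let $1\le k\le N$ and $\eta>0$. Let $d_m$ attain the supremum in (6) within $\eta$. Let $\pi$ start with $d_1$ and, after each epoch, pass from $d_m$ to $d_{m+1}$ with probability $q$, as long as $m<k$. Then, at every initial state,*
$$V^*-V^\pi\le\tfrac54\,\mathcal V\sigma+3\eta N.$$
*If $r_t=r$ for all $t<N$ and $0\le r\le1$, then*
$$|V^*-U_1|\le\sigma/2,\qquad V^*-V^\pi\le\sigma+3\eta N.$$

**Proof:** Apply Theorem 1 with $\lambda=1$, $\rho_m=r_{t_m}$, $B(m,m)=1-q$, and $B(m,m+1)=q$ for $m<k$. Let $T_j$ be the total time spent in the first $j$ phases, with $T_0=0$. It is a sum of $j$ independent geometric variables, so its mean is $j/q$ and its variance is $j(1-q)/q^2\le\sigma^2$. In particular $T=T_k$ has mean $H=N$ and variance $\sigma^2$.

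For $1\le u\le N$, put $g_u=r_{u-1}-r_u$ and $j(u)=\lfloor qu+\frac12\rfloor$. Then $j(u)\ge m$ if and only if $u>t_m$. Consequently
$$r_t=\sum_ug_u\mathbf 1\{t<u\},\qquad R_t=\sum_ug_u\mathbf 1\{t<T_{j(u)}\}.$$
Since $\operatorname{sp}$ is a seminorm,
$$\mathbf E\sum_t\operatorname{sp}(R_t-r_t)\le\sum_u\operatorname{sp}(g_u)\,\mathbf E|T_{j(u)}-u| .$$
If $k=N$, then $T_{j(u)}=u$. If $k<N$, then $q^2\sigma^2=k(N-k)/N\ge\frac12$, and so
$$\mathbf E(T_{j(u)}-u)^2\le\sigma^2+\frac1{4q^2}\le\frac32\sigma^2 .$$
The first assertion follows from (4).

For a constant reward in $[0,1]$ we have $\Delta^+\le\mathbf E(T-N)^+$ and $\Delta^-\le\mathbf E(N-T)^+$. Both expectations equal $\frac12\mathbf E|T-N|\le\sigma/2$. Now use (3), letting $\eta\downarrow0$ for the estimate of the value. ■

For $k=N$, equation (6) is the robust Bellman recursion, $R_t=r_t$, and $\pi$ is a deterministic Markov policy. Thus (3) recovers Theorems 1 and 2 of Iyengar (2005) for bounded rewards. For $k<N$, Theorem 2 gives the upper bound in (1).

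### 3.2 A matching lower bound

We show that no $k$-state controller does substantially better, even if it randomizes its actions and lets its memory depend on what it observes. The obstacle is that a small Markov chain cannot time an event accurately.

Lower bounds on the variance of an absorption time are known (Aldous and Shepp, 1987; Telek, 2000). They do not suffice here, because the loss is bounded and a large variance could come from a very unlikely event. We need a bound on concentration. The first step is the standard loop-erasure decomposition (see Lawler and Limic, 2010, Chapter 9).

Call $Y$ *compound Poisson with intensity $\nu$* if $Y=\sum_{n\ge1}nX_n$, where the $X_n$ are independent Poisson variables with means $\nu_n$ and $\sum_n\nu_n<\infty$.

**Lemma 1** *Let $\tau$ be the number of transitions made before a Markov chain with a substochastic $k\times k$ matrix $K$ stops. On $\{\tau<\infty\}$, the law of $\tau$ is a mixture of laws of variables $\ell-1+Y$. In each of them $1\le\ell\le k$ is a constant, and $Y$ is compound Poisson with $n\nu_n\le k$ for all $n$.*

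**Proof:** Given a finite path, let $i_1$ be its first state, and let $i_{j+1}$ be the state following the last visit to $i_j$. This produces a sequence $\gamma=(i_1,\dots,i_\ell)$ of distinct states ending at the last state of the path.

Let $K_j$ be $K$ with the rows and columns $i_1,\dots,i_{j-1}$ deleted. A path producing $\gamma$ decomposes uniquely into the $\ell-1$ steps of $\gamma$ and, for each $j$, a closed walk at $i_j$ that avoids $i_1,\dots,i_{j-1}$. Hence there is a constant $c_\gamma\ge0$ such that, for $0<z<1$,
$$\mathbf E[z^\tau;\gamma]=c_\gamma z^{\ell-1}\prod_{j=1}^{\ell}(I-zK_j)^{-1}(i_j,i_j).$$
By Cramer's rule the $j$-th factor is $\det(I-zK_{j+1})/\det(I-zK_j)$, an empty determinant being one. The product is therefore
$$\frac{\det(I-zK_{\ell+1})}{\det(I-zK)}=\exp\Big(\sum_{n\ge1}\nu_nz^n\Big),\qquad \nu_n=\frac{\operatorname{tr}K^n-\operatorname{tr}K_{\ell+1}^n}{n}\in\Big[0,\frac kn\Big].$$
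If $c_\gamma>0$, letting $z\uparrow1$ shows that $\sum\nu_n<\infty$. The conditional generating function given $\gamma$ is then $z^{\ell-1}\exp\sum_n\nu_n(z^n-1)$, as claimed. ■

**Lemma 2** *Let $Y$ be compound Poisson with $n\nu_n\le k$ for all $n$. Suppose $0<W\le y/4$ and $W^2\le\frac12(y+y^2/k)$. Then*
$$\mathbf E\min\{|Y-y|,W\}\ge W/100 .$$

**Proof:** Suppose not. For $0\le u\le1/W$ we have $1-\cos(uz)\le2\min\{|z|/W,1\}$. Therefore
$$\exp\Big(-\sum_n\nu_n(1-\cos un)\Big)=|\mathbf Ee^{iuY}|\ge\mathbf E\cos(u(Y-y))>0.98 .$$
Note that $-\log0.98<1/49$. Take logarithms, average over $u\in[0,1/W]$, and use $1-\frac{\sin x}{x}\ge\frac17\min\{x^2,1\}$. This gives
$$\sum_n\nu_n\min\{n^2/W^2,1\}<\tfrac17. \tag{7}$$

Let $\mu=\sum_{n\le W}n\nu_n$ and $v=\sum_{n\le W}n^2\nu_n$ be the mean and variance of $\sum_{n\le W}nX_n$. By Chebyshev's inequality and (7),
$$\mathbf P(|Y-\mu|\ge W)\le\sum_{n>W}\nu_n+\frac v{W^2}<\frac17 .$$
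Also $\mathbf P(|Y-y|\ge W)<1/100$. Thus $|\mu-y|<2W$, and so $\mu>y/2$.

For each $n\le W$, spread the mass $n\nu_n$ uniformly over $(n-1,n]$. The resulting measure on $(0,\infty)$ has mass $\mu$, density at most $k$, and first moment $v-\mu/2$. The first moment of such a measure is at least $\mu^2/(2k)$. Hence
$$v\ge\tfrac12(\mu+\mu^2/k)\ge\tfrac18(y+y^2/k)\ge W^2/4,$$
which contradicts (7). ■

**Theorem 3 (Lower bound on memory)** *For all $1\le k<N$ there are a finite deterministic model with time-invariant rewards in $[0,1]$ and an initial state $s$ such that every $k$-state controller satisfies*
$$V^*(s)-V^\pi(s)\ge\sigma/2400 .$$
*If the actions and memory updates of the controller are deterministic, the loss is at least $(N-k)/4$.*

**Proof:** Put $J=N-k$, $L=\lceil J/2\rceil$ and $\tau^*=N-L$. In the initial state the decision maker may wait or stop. Waiting pays $\frac12$ and leaves the state unchanged. Stopping starts a deterministic chain that pays $1$ for $L$ epochs, including the current one, and $0$ afterwards.

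Let $\tau\le\infty$ be the number of waits before stopping. The total reward is $\tau/2+\min\{L,N-\tau\}$ if $\tau\le N$, and $N/2$ otherwise. It is largest at $\tau^*$, and the loss is
$$\tfrac12|\min\{\tau,N\}-\tau^*|\ \ge\ \tfrac12\min\{|\tau-\tau^*|,L\}. \tag{8}$$

While the controller waits, its memory is a Markov chain with a substochastic matrix, so Lemma 1 applies. In each component of the mixture, $\tau-\tau^*=Y-y$, where
$$y=\tau^*-\ell+1\ge J-L+1>J/2 .$$
It follows that $y+y^2/k=y(y+k)/k\ge\sigma^2/4$.

Take $W=\sigma/12$. Since $\sigma^2/J^2=N/(kJ)\le2$, we have $W<J/8\le\min\{y/4,L\}$. By Lemma 2 and (8), the conditional expected loss in each component is at least $W/200$. On $\{\tau=\infty\}$ the loss is $L/2\ge W/200$. This proves the first assertion.

A deterministic controller that repeats a memory state while waiting never stops. So $\tau\le k-1$ or $\tau=\infty$, and (8) is at least $J/4$ in both cases. ■

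Theorems 2 and 3 prove (1). In particular, $N$ memory states are necessary for the exact conclusion of Iyengar's theorem.

### 3.3 Markov policies with few changes

Say that a Markov policy *has at most $k$ blocks* if the epochs can be divided into at most $k$ intervals, on each of which its decision rule is constant. The rules may be randomized.

**Corollary 1 (Non-robust DP)** *Suppose each $\mathcal P(s,a)$ is a singleton and the reward is time-invariant with values in $[0,1]$. For every $s$ and $\delta>0$, some deterministic Markov policy with at most $k$ blocks has value at least $V^*(s)-\sigma-\delta$ at $s$.*

**Proof:** Given the path of its memory, the controller of Theorem 2 is such a policy. Without ambiguity, the value of the controller is the average of the values of these policies. ■

With ambiguity the averaging fails, since the adversary can prepare for a change that is scheduled in advance. We now show that the conclusion fails as well. The proof needs a smoothing estimate for a chain that moves from $x$ to $x+1$ with probability $w(x)$ and otherwise stays at $x$. The estimate is uniform in $w$.

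**Lemma 3** *Let $w:\mathbf Z\to[0,1]$ and let $g_0$ be a finitely supported probability measure on $\mathbf Z$. Define $f_i=wg_i$ and $g_{i+1}(x)=g_i(x)-f_i(x)+f_i(x-1)$. Then, for every $h\ge1$,*
$$\sum_{i=0}^{h-1}\sum_x(1-w(x))\,|f_i(x)-f_i(x-1)|\le\sqrt{6h\log(h+2)} .$$

**Proof:** The left side is convex in $g_0$, so we may take $g_0$ to be a point mass at some $x_0$. Only $x\in I=\{x_0,\dots,x_0+h\}$ then contribute, and $f_i(x_0-1)=f_i(x_0+h)=0$ for $i<h$. By continuity we may assume $w>0$ on $I$. Each $g_i$ is a probability measure, and
$$f_{i+1}(x)=(1-w(x))f_i(x)+w(x)f_i(x-1).$$

Let $\delta=1/(h+1)$. Define $\phi$ on $[0,1]$ by $\phi(0)=\phi'(0)=0$ and $\phi''(z)=1/(z+\delta)$. Put
$$E_i=\sum_{x\in I}\frac{\phi(f_i(x))}{w(x)} .$$
Then $E_i\ge0$ and $E_0\le\phi'(1)=\log(h+2)$.

Write $\alpha=f_i(x)$, $\beta=f_i(x-1)$ and $w=w(x)$. Between $\alpha$ and $\beta$ we have $\phi''\ge1/(\alpha+\beta+\delta)$. Hence
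$$\phi(f_{i+1}(x))\le(1-w)\phi(\alpha)+w\phi(\beta)-\frac{w(1-w)(\alpha-\beta)^2}{2(\alpha+\beta+\delta)} .$$
Divide by $w$ and sum over $x\in I$. The terms $\phi(\beta)-\phi(\alpha)$ telescope to zero. Summing also over $i$ gives
$$\sum_{i<h}\sum_{x\in I}\frac{(1-w)(\alpha-\beta)^2}{\alpha+\beta+\delta}\le2(E_0-E_h)\le2\log(h+2).$$
Finally, $\sum_{i<h}\sum_{x\in I}(1-w)(\alpha+\beta+\delta)\le3h$. The result follows from the Cauchy–Schwarz inequality. ■

**Theorem 4 (Scheduled vs random changes)** *For every $N\ge2$ there are an AMDP and an initial state $s$ with the following properties. The AMDP has $N+2$ states, at most two actions per state, polytopes $\mathcal P(\cdot,\cdot)$, and time-invariant rewards in $[0,1]$. For every $k$, every randomized Markov policy with at most $k$ blocks satisfies*
$$V^*(s)-V^\pi(s)\ \ge\ \frac{N-5}{12}-\frac14\sqrt{6Nk\log(2+N/k)} .$$

**Proof:** We use rewards in $[-1,1]$ and rescale at the end. Put $n=N-1$ and $y=\lceil n/3\rceil$. The states are $s$ and $0,1,\dots,n+1$. One may think of $x$ as the work remaining on a project.

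- State $0$ is absorbing and pays $1$ per epoch.
- In a state $x\ge1$ the actions are *idle* and *hire*. For both, the set of conditional measures is $\mathcal M(\{x,x-1\})$. Idling pays $0$. Hiring pays $-1$ if the state decreases and $+1$ if it does not.
- State $s$ has one action, which pays $0$. Its set of measures is $\{\frac12\delta_y+\frac12p: p\in\mathcal M(\{1,\dots,n+1\})\}$, where $\delta_y$ is the point mass at $y$.

*The robust value.* With $i$ epochs left, the value at $x$ is at least $(i-2x)^+$. This is clear for $i=0$ and for $x=0$. Otherwise, by induction, idling secures $0$ and hiring secures
$$\min\{-1+(i-1)-2(x-1),\ 1+(i-1)-2x\}=i-2x .$$
Thus
$$V^*(s)\ge\tfrac12(n-2y)\ge(N-5)/6. \tag{9}$$

Fix a Markov policy. Number the epochs after the first by $t=0,\dots,n-1$, and let $w_t(x)$ be the probability of hiring. We construct two adversaries for these epochs.

*The first adversary* starts at $y$ and decreases the state exactly when the decision maker hires. Let $F_t(x)$ be the probability, under this behavior, of reaching $0$ by time $n$ from state $x$ at time $t$. A trajectory from $y$ earns at most $n-2y\le y$ if it reaches $0$, and at most $0$ otherwise. So the expected reward is at most
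$$yF_0(y). \tag{10}$$

*The second adversary* is built from the differences of $F_t$, which are the marginals of the dual chain of Siegmund (1976). For $1\le x\le n+1$ put
$$G_t(x)=F_t(x-1)-F_t(x),\qquad f_t(x)=w_t(x)G_{t+1}(x),$$
and put $f_t(0)=0$. Conditioning on one step gives $F_t(x)=F_{t+1}(x)+f_t(x)$. Hence
$$G_n=\delta_1,\qquad G_t(x)=(1-w_t(x))G_{t+1}(x)+f_t(x-1). \tag{11}$$
By backward induction, $G_t$ is a probability measure on $\{1,\dots,n-t+1\}$, and $G_t(x)\ge f_t(x-1)$. In particular $F_0$ is nonincreasing, so
$$\sum_{t=0}^{n-1}\sum_{x=1}^nf_t(x)=\sum_{x=1}^nF_0(x)\ge yF_0(y). \tag{12}$$

This adversary starts from the law $G_0$. Suppose the state at time $t$ has law $G_t$. Of the mass $G_t(x)$ at $x$, the adversary moves the amount $\zeta=f_t(x-1)$ to $x-1$. It takes as much of this amount as possible from the mass $\xi=w_t(x)G_t(x)$ on which the decision maker hires. This is feasible because it sees the action. By (11), the next law is
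$$G_t(x)-f_t(x-1)+f_t(x)=G_{t+1}(x).$$
In particular, state $0$ is never reached.

The expected reward contributed by $(t,x)$ is
$$-\min\{\xi,\zeta\}+(\xi-\zeta)^+=-\zeta+|\xi-\zeta|,$$
and (11) gives $\xi-\zeta=(1-w_t(x))(f_t(x)-f_t(x-1))$. By (12), the total expected reward is at most
$$-yF_0(y)+D,\qquad D=\sum_{t=0}^{n-1}\sum_{x=1}^{n+1}(1-w_t(x))\,|f_t(x)-f_t(x-1)|. \tag{13}$$

*Combining the two.* The equal mixture of the two trajectory laws starts from $\frac12\delta_y+\frac12G_0$, which is available at $s$. Its later conditional measures are admissible because the sets are convex. So the mixture belongs to $\mathcal T^\pi$, and (10) and (13) give $V^\pi(s)\le D/2$.

On a block, (11) read backward in time is the recursion of Lemma 3, with $w$ extended by zero. Let $h_1,\dots,h_k\ge0$ be the block lengths among these $n$ epochs. By Lemma 3 and the inequalities of Cauchy–Schwarz and Jensen,
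$$D\le\sum_{j=1}^k\sqrt{6h_j\log(h_j+2)}\le\sqrt{6Nk\log(2+N/k)} .$$
Combine this with (9). Replacing $r$ by $(1+r)/2$ halves the loss and gives the stated bound. ■

For large $N$, a Markov policy therefore needs $\Omega(N)$ blocks to lose at most $N/20$ in this model. By Theorem 2, a controller with $401$ deterministic rules and at most $400$ random changes achieves this accuracy in every time-invariant model with rewards in $[0,1]$, for every $N\ge401$.

## 4 Infinite horizon robust dynamic programming

Let $r_t=\theta_tr$. For geometric discounting, $\theta_t=\lambda^t$ with $\lambda<1$, take $k=1$, $B=(1)$ and $\rho_1=r$. Then $R_t=r_t$, and Theorem 1 gives the discounted Bellman equation together with $\epsilon$-optimal deterministic stationary policies. This is Theorem 4 and Corollary 2(b) of Iyengar (2005).

For other discount sequences, the direct approach is to truncate at a horizon $N$ and use $N$ decision rules. The next result needs only logarithmically many. Its clock is a version of the approximate counter of Morris (1978).

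**Corollary 2 (General discounting)** *Let $0\le r\le1$, and let $\theta$ be nonnegative and nonincreasing with $\sum_t\theta_t=1$. Let $0<\epsilon\le1$, and let $N\ge2$ satisfy $\sum_{t\ge N}\theta_t\le\epsilon/4$. Then some clock controller with $O(\epsilon^{-2}\log N)$ memory states is $\epsilon$-optimal at every initial state.*

**Proof:** Setting $\theta_t=0$ for $t\ge N$ changes the loss of any policy by at most $\epsilon/4$, so we do this. Put $\alpha=\epsilon^2/4$ and define
$$b_0=0,\qquad h_m=1+\lfloor\alpha b_{m-1}\rfloor,\qquad b_m=b_{m-1}+h_m .$$
Let $k$ be the first index with $b_k\ge N$. Since $b_1=1$ and $b_m\ge(1+\alpha)b_{m-1}$, we have $k=O(\epsilon^{-2}\log N)$.

Take $\lambda=1$ and $\rho_m=\theta_{b_{m-1}}r$. The clock visits its phases in order and leaves phase $m$ with probability $1/h_m$. The time $T_j$ spent in the first $j$ phases has mean $b_j$ and variance
$$\sum_{m\le j}h_m(h_m-1)\le\alpha\sum_{m\le j}h_mb_{m-1}\le\alpha b_j^2/2 .$$

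Write $R_t=\Theta_tr$. For $0<c<\theta_0$, let $n(c)$ be the number of epochs with $\theta_t>c$, and let $j(c)$ be the first index with $b_j\ge n(c)$. Then $b_{j(c)}\le(1+\alpha)n(c)$. Moreover $\Theta_t>c$ if and only if $t<T_{j(c)}$. Therefore
$$\mathbf E\sum_t|\Theta_t-\theta_t|=\int_0^{\theta_0}\mathbf E|T_{j(c)}-n(c)|\,dc\le\Big(\alpha+(1+\alpha)\sqrt{\alpha/2}\Big)\int_0^{\theta_0}n(c)\,dc\le0.7\epsilon .$$
Apply (4) with $3\eta H\le0.05\epsilon$. ■

## 5 Computational consequences

Let the state and action sets be finite, and consider horizon $N$ with a time-invariant reward in $[0,1]$. The usual recursion makes $N$ evaluations of the operator
$$(\mathcal GV)(s)=\max_{a\in\mathcal A(s)}\ \inf_{p\in\mathcal P(s,a)}\mathbf E^p[r(s,a,s')+V(s')].$$
We assume that an evaluation also returns maximizing actions. When $N$ is written in binary, finding an exactly optimal first action is EXPTIME-complete even without ambiguity (Balaji et al., 2019). Allowing an error $\epsilon$ per period removes the exponential dependence.

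We use a theorem of Chen et al. (2024): for a contraction of $[0,1]^d$ in the supremum norm, a point with residual at most $\delta$ can be found with $O(d^2\log(1/\delta))$ evaluations.

**Corollary 3** *Let $0<\epsilon\le\frac12$. Consider computing $V^*$ within $\epsilon N$, together with a controller that loses at most $\epsilon N$.*

*(a) For arbitrary sets $\mathcal P(s,a)$, it suffices to make $O(|\mathcal S|^2\epsilon^{-2}\log(N/\epsilon))$ evaluations of $\mathcal G$.*

*(b) Let the data be rational. Suppose the discounted problem for the given sets, with rewards depending on $(s,a,s')$ and a discount factor written in binary, can be solved in polynomial time. Then the task takes time polynomial in the input size, $\log N$ and $1/\epsilon$.*

**Proof:** Take $k=\min\{N,\lceil4/\epsilon^2\rceil\}$ and $\eta=\epsilon/6$, so that $\sigma\le\epsilon N/2$. The proof of Theorem 2 shows that $H=N$ and $\Delta^\pm\le\sigma/2$. By (3), it is enough to solve the equations (6) successively, each with residual at most $\eta$, and to take maximizing actions.

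For (a), put $i=k-m+1$ and suppose the computed $U_{m+1}$ lies in $[0,(i-1)/q]^{\mathcal S}$. Then $U\mapsto\mathcal G((1-q)U+qU_{m+1})$ is a contraction of the cube $[0,i/q]^{\mathcal S}$ into itself. This cube has side at most $N$. Rescale it and apply the cited theorem with $\delta=\eta/N$, once for each $m$.

For (b), solve each discounted problem and round its value down to a multiple of $\eta/2$. The residual is at most $\eta$, and the numbers passed to the next problem have polynomial length. ■

Part (a) counts evaluations and does not bound the other arithmetic. The hypothesis of (b) holds for non-robust DP by linear programming. A polynomial-time algorithm for discounted state-action rectangular polytopic models has recently been announced (arXiv:2612.22698); none of our proofs depends on it.

## 6 Conclusion

We have extended the robust Bellman recursion to every memory budget, and shown that the price of $k$ memory states at horizon $N$ is of order $\sqrt{N(N-k)/k}$. The bound does not depend on the number of states, the number of actions, or the shape of the ambiguity. It needs random timing: deterministic controllers with $o(N)$ memory states can lose a constant amount per period, and under ambiguity so can all Markov policies with $o(N)$ changes.

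Some questions remain open. We have not determined the best constant in (1), or whether the bound in Corollary 2 is sharp. The model in Theorem 4 grows with the horizon, and it would be useful to know how many changes a Markov policy needs as a function of the number of states.
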